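# Partial semiconcavity of the value function of the hybrid optimal control problem with a nondegenerate flow and arbitrary closed jump and target sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the value function $V$ of the hybrid optimal control problem with reach time to a target set, away from the target, the autonomous jump set and the boundary of the controlled jump set. These sets are only assumed closed, and the transition map and the discount rate are arbitrary. The flow, the running cost and the cost of controlled jumps are $C^2$.

Suppose that no trajectory of the flow has both a normal and an abnormal multiplier. Then near every point where $V$ is finite, either $V$ is semiconcave or it has at least a square root singularity. In particular, any Hölder exponent above $1/2$ implies semiconcavity. If the flow also has no singular trajectories, the points of the second kind form a set of dimension at most $d-1/2$ in $R^d$.

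For smooth control-affine flows without singular trajectories, with at least two independent inputs ranging over a ball, the multiplier condition is generic in the running cost and necessary for this alternative, away from saturated rest points. For $d\ge3$, smooth hybrid systems with transversal jumps show that neither $1/2$ nor $d-1/2$ can be lowered.

## 1. Introduction

In a hybrid control system the state follows a controlled differential equation and is reset by jumps, some forced and some chosen by the controller.

In [5], Branicky, Borkar and Mitter formulated the model with an autonomous jump set $A$, a controlled jump set $C$ and a destination set $D$. They required these sets to be suitably separated and the flow to cross the jump sets transversally.

In [11], Dharmatti and Ramaswamy proved under such assumptions that the value function is Hölder continuous and is the unique viscosity solution of a quasi-variational inequality. Unbounded costs were treated in [4]. In [15], Ho, O and Hwang added a target set, assuming transversality and lower semicontinuity of the value function on its boundary.

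These results leave two questions. First, transversality fails for a mechanical system with impacts, and then the value function may be discontinuous. How much continuity is left? Second, even under transversality the Hölder exponent degenerates with the discount rate, and discounted value functions can be nowhere differentiable [14]. Optimal feedback is computed from the gradient of $V$, so one needs to know on how large a set $V$ is really rough.

In this paper we answer both questions under two conditions on the flow and the running cost, ($A_3$) and ($A_4$) below. The first says that no trajectory has both a normal and an abnormal multiplier. It implies that $V$ is semiconcave except at points where it has at least a square root singularity. The second excludes singular trajectories, and it then bounds the dimension of this exceptional set by $d-1/2$. We assume no transversality, no separation of the jump sets, no continuity of the transition map and no semicontinuity of $V$. The dimension bound applies, for instance, to every smooth fully actuated mechanical system with at least two degrees of freedom, forces in an ellipsoid and a generic running cost, whatever its impact law.

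The closest earlier work concerns systems without jumps. For unbounded controls, Cannarsa and Rifford [8] proved semiconcavity in the absence of singular minimizers, and we borrow their use of the end-point map. Regularity on dense sets was obtained in [1], [3], [17], and generic strict abnormality in [10]. Interior Hölder estimates for noncoercive equations with superlinear growth are proved in [13]. With bounded controls, however, saturation produces abnormal minimizers even when there are no singular trajectories.

For minimum time and exit time problems this difficulty is treated through sphere conditions on attainable sets or on the graph of the value function [6], [7]. The exponent $d-1/2$ appears in the work of Marigonda, Nguyen and Vittone [16] on functions with a uniform sphere condition. We do not have such a condition, since a trajectory may have several independent abnormal multipliers. We combine instead a uniform cone condition with a square root descent which need not be uniform.

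Our estimates are interior ones, and they do not give uniqueness for the quasi-variational inequality.

The sections are arranged as follows.

Section 2 contains the model and the assumptions.

In section 3 we prove the alternative between semiconcavity and a square root singularity.

Section 4 bounds the dimension of the singular set.

In section 5 we show that ($A_3$) is generic and necessary for a class of control-affine systems.

Section 6 shows that the exponents are sharp.

## 2. Mathematical preliminaries

The state space is a disjoint union of closed sets $\Omega_i\subset R^{d_i}$. It contains closed sets $A$, $C$, $\Gamma$ and a destination set $D$. Between jumps the state satisfies

$$\dot y(t)=f(y(t),u(t)),\qquad u(t)\in U. \tag{2.1}$$

On the target $\Gamma$ the evolution stops and $h(y)$ is paid. On $A\setminus\Gamma$ the state must jump to $g(y,v)$, where $v$ is a discrete control, at the cost $C_a(y,v)$. At the other points of $C$ it may jump to any $x'\in D$, at the cost $C_c(y,x')$.

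An execution ends on $\Gamma$, or lasts for infinite time, or has infinitely many jumps. If its duration is $t_*$ and its jump times are $\tau_i$, $\sigma_i$, its cost is

$$J=\int_0^{t_*}e^{-\lambda t}K(y,u)\,dt+\sum_i e^{-\lambda\tau_i}C_a+\sum_i e^{-\lambda\sigma_i}C_c+e^{-\lambda t_*}h ,$$

where the last term is present only if $\Gamma$ is reached. Here $\lambda\ge0$ and all costs are nonnegative. The value function $V(x)\in[0,+\infty]$ is the infimum of $J$ over the executions starting from $x$.

We fix an index $i$, write $d=d_i$, and fix an open set $O\subset R^d$ contained in $\Omega_i\setminus(A\cup\Gamma\cup\partial C)$. Throughout the paper we assume the following.

($A_1$) $U\subset R^m$ is compact, and $f$, $K$ are $C^2$ on $O\times R^m$.

($A_2$) The functions $C_c(\cdot,x')$ are $C^2$ on $O\cap C$. Their first and second derivatives are locally bounded, uniformly in $x'\in D$.

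A function is *semiconcave* on a ball if it becomes concave after subtracting $M|x|^2$ for some $M$. Such a function is locally Lipschitz, and it is differentiable outside a countably $(d-1)$-rectifiable set [9].

We use only the dynamic programming principle. Call $W:O\to(-\infty,+\infty]$ a *solution* if it is locally bounded below and has the following two properties.

($D_1$) Along every trajectory of (2.1) in $O$,
$$W(y(0))\le\int_0^Te^{-\lambda t}K(y,u)\,dt+e^{-\lambda T}W(y(T)).$$

($D_2$) Every point of $O$ is the centre of an open ball $B$ with the following property. For some $T>0$, the trajectories of duration $T$ from $B$ stay in a compact subset of $O$, and
$$W(x)=\min\Big\{S(x),\ \inf_u\Big[\int_0^Te^{-\lambda t}K(y_x,u)\,dt+e^{-\lambda T}W(y_x(T))\Big]\Big\},\qquad x\in B,$$
where $S$ is semiconcave on $B$ or identically $+\infty$.

The value function is a solution. Indeed, ($D_1$) follows by concatenation, and ($D_2$) by splitting an execution at time $T$ or at its first jump. Outside $C$ we take $S=+\infty$. Inside $C$, $S(x)$ is the infimum of
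$$\int_0^\sigma e^{-\lambda t}K(y_x,u)\,dt+e^{-\lambda\sigma}\big[C_c(y_x(\sigma),x')+V(x')\big]$$
over $u$, $\sigma\le T$ and $x'\in D$ with $V(x')<\infty$. These functions of $x$ are nonnegative and have uniformly bounded second derivatives, so $S$ is as required.

*Remark 1. By the optimality principles in [2, Chapter III], every continuous viscosity solution of*
$$\lambda W+\max_{u\in U}\{-f(x,u)\cdot DW-K(x,u)\}=0 \tag{2.2}$$
*is also a solution. The sign of $K$ plays no role in the results about solutions.*

Next we add the remaining cost $r$ to the state. Put $z=(y,r)$ and
$$F(z,u)=\big(f(y,u),\ \lambda r-K(y,u)\big).$$
An *arc* is a solution on some interval $[0,T]$, $T>0$, of
$$\dot z=\int_UF(z,u)\,\mu_t(du),\qquad y(t)\in O,$$
together with its relaxed control $\mu$, a measurable family of probability measures on $U$. The arc is *ordinary* if the $\mu_t$ are Dirac masses. Condition ($D_1$) says that an ordinary arc which ends in $\operatorname{epi}W=\{(x,r):W(x)\le r\}$ also starts in it.

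Arcs of a given duration converge if $z$ converges uniformly and $\mu_t(du)dt$ converges weakly. We recall from [18] that the relaxed controls form a compact metrizable space in which the ordinary ones are dense, and that $z$ depends continuously on $\mu$ and on its initial or terminal value.

Fix smooth vector fields $\eta_1,\dots,\eta_l$ on $R^m$ whose flows preserve $U$ in both time directions. For the unit ball we take $\eta_k(u)=e_k-u_ku$, $1\le k\le m$. Given an arc, a number $\nu$ and a solution $p$ of
$$\dot p=\lambda p-\int_U\big(f_x(y,u)^Tp+\nu K_x(y,u)\big)\mu_t(du), \tag{2.3}$$
we put
$$H(t,u)=p(t)\cdot f(y(t),u)+\nu\big(K(y(t),u)-\lambda r(t)\big).$$
The pair $(p,\nu)\ne0$ is a *multiplier* if
$$H=0,\qquad \eta_k\cdot\nabla_uH=0\quad(1\le k\le l),\qquad \mu_t(du)dt\text{-almost everywhere}. \tag{2.4}$$
It is *normal* if $\nu=1$ and *abnormal* if $\nu=0$. Our two conditions are the following.

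($A_3$) (nondegeneracy) No arc has both a normal and an abnormal multiplier.

($A_4$) (no singular trajectories) No arc has an abnormal multiplier such that $p(t)\cdot f(y(t),v)=0$ for all $t$ and all $v\in U$.

Condition ($A_4$) is a controllability property of the linearized system. It does not depend on $K$ or $\lambda$.

## 3. Continuity and semiconcavity of the value function

We vary an arc while keeping its terminal point fixed. For small $\varepsilon\in R^n$ we solve backwards
$$\dot z^\varepsilon=\int_UF^\varepsilon(t,z^\varepsilon,u)\,\mu_t(du),\qquad z^\varepsilon(T)=z(T),$$
and write $z^\varepsilon(0)=(X(\varepsilon),Y(\varepsilon))\in R^d\times R$.

A *two-sided variation* is given by continuous maps $\omega^j:[0,T]\times U\to R^{1+l}$ and
$$F^\varepsilon=(1+\omega_0)\,F\big(z,\ e^{\omega_1\eta_1}\cdots e^{\omega_l\eta_l}u\big),\qquad \omega=\sum_j\varepsilon_j\omega^j(t,u),$$
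where $e^{s\eta}$ is the flow of $\eta$. A *one-sided variation* is given by continuous functions $b_j\ge0$, points $v_j\in U$ and
$$F^\varepsilon=F(z,u)+\sum_j\varepsilon_jb_j(t)F(z,v_j).$$

After a change of time $z^\varepsilon$ is an arc, provided in the one-sided case that all $\varepsilon_j\ge0$. A two-sided variation of an ordinary arc is ordinary.

Fix $F^\varepsilon$. By the theory of ordinary differential equations, $X$ and $Y$ are bounded in $C^2$ on a fixed ball about $0$, locally uniformly with respect to the arc. Also $DX(0)$ depends continuously on the arc. Suppose that $n=d$ and $DX(0)$ is invertible for one arc. Then for all nearby arcs $X$ has a local inverse on a ball of fixed radius about $y(0)$, with a uniform $C^2$ bound.

Pairing the variational equation with $e^{-\lambda t}(p,-\nu)$, where $p$ solves (2.3), gives for the two kinds of variation
$$p(0)\cdot\partial_jX(0)-\nu\,\partial_jY(0)=-\int_0^T\!\!\int_Ue^{-\lambda t}\Big(\omega_0^jH+\sum_k\omega_k^j\,\eta_k\cdot\nabla_uH\Big)\mu_t(du)\,dt, \tag{3.1}$$
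$$p(0)\cdot\partial_jX(0)-\nu\,\partial_jY(0)=-\int_0^Te^{-\lambda t}b_j(t)H(t,v_j)\,dt. \tag{3.2}$$

The vectors $(X'(0),Y'(0))$ of the two-sided variations with $n=1$ form a linear subspace $\mathcal L\subset R^{d+1}$. By (3.1), the nonzero vectors orthogonal to $\mathcal L$ are exactly the vectors $(p(0),-\nu)$ coming from multipliers.

Let $W$ be a solution and $w$ its lower semicontinuous envelope. An arc is *optimal* if $r(0)=w(y(0))$ and it ends in $\operatorname{epi}w$.

**Theorem 1:** Assume ($A_1$)-($A_3$). Let $W$ be a solution, for example $V$, and let $w(x_0)<\infty$. Then exactly one of the following holds.

1) $W$ is finite and semiconcave in a neighbourhood of $x_0$.

2) There is $c>0$ such that, for every small $\rho>0$, some point $x'$ satisfies
$$|x'-x_0|<\rho,\qquad W(x')<w(x_0)-c\sqrt\rho. \tag{3.3}$$

The second case occurs if and only if an optimal arc with an abnormal multiplier starts from $x_0$. The points of the first kind are dense in $\{w<\infty\}$.

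**(Proof)** We begin with two lemmas.

**Lemma 1:** (a) An arc which ends in $\operatorname{epi}w$ is a limit of ordinary arcs which end in $\operatorname{epi}W$, and it starts in $\operatorname{epi}w$.

(b) Let $B,T,S$ be as in ($D_2$). If $x\in B$ and $w(x)<S(x)$, then an optimal arc of duration $T$ starts from $x$.

**(Proof of lemma)** The set $\operatorname{epi}w$ is the closure of $\operatorname{epi}W$. For (a), approximate the terminal point by points of $\operatorname{epi}W$ and the control by ordinary controls, solve backwards, and use ($D_1$).

For (b), take $x_n\to x$ with $W(x_n)\to w(x)$. Then $W(x_n)<S(x_n)$ for large $n$. By ($D_2$) some ordinary arc of duration $T$ starts from $(x_n,W(x_n)+1/n)$ and ends in $\operatorname{epi}W$. A subsequence converges to an optimal arc. □

**Lemma 2:** Suppose that an arc has no abnormal multiplier. Then there are $M,\delta>0$ such that, for every sufficiently close arc $(y,r)$ ending in $\operatorname{epi}w$, there is a vector $q$ with $|q|\le M$ and
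$$W(x')\le r(0)+q\cdot(x'-y(0))+M|x'-y(0)|^2,\qquad |x'-y(0)|<\delta. \tag{3.4}$$

**(Proof of lemma)** No vector $(p,0)\ne0$ is orthogonal to $\mathcal L$, so $\mathcal L$ projects onto $R^d$. Choose a two-sided variation with $n=d$ and $DX(0)$ invertible, and use it for all arcs in a small open neighbourhood.

If such an arc is ordinary and ends in $\operatorname{epi}W$, then ($D_1$) gives $W\le Y\circ X^{-1}$ on a ball of fixed radius about $y(0)$. Taylor's formula gives (3.4) with uniform constants. By Lemma 1(a) the general case follows by passing to the limit, along a subsequence on which the vectors $q$ converge. □

Suppose first that an optimal arc from $x_0$ has an abnormal multiplier. By ($A_3$) it has no normal one. Thus every vector orthogonal to $\mathcal L$ has last component zero, which means that $(0,-1)\in\mathcal L$. So there is a two-sided variation with
$$X(\varepsilon)=x_0+O(\varepsilon^2),\qquad Y(\varepsilon)=w(x_0)-\varepsilon+O(\varepsilon^2).$$
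By Lemma 1(a), $w(X(\varepsilon))\le Y(\varepsilon)$. Taking for $\varepsilon$ a small multiple of $\sqrt\rho$, and using the definition of $w$, we get (3.3).

Suppose next that no optimal arc from $x_0$ has an abnormal multiplier. Take $B,T,S$ from ($D_2$) at $x_0$. Call a point $x$ *$(M,\delta)$-good* if $w(x)<\infty$ and (3.4) holds with $(x,w(x))$ in place of $(y(0),r(0))$, for some $|q|\le M$.

We claim that every sequence with $x_n\to x_0$ and $w(x_n)\to w(x_0)$ has a subsequence which is $(M,\delta)$-good for fixed $M,\delta$. If $w(x_n)=S(x_n)$ infinitely often, this follows from $W\le S$ and the semiconcavity of $S$. Otherwise Lemma 1(b) gives optimal arcs of duration $T$ from $x_n$. A subsequence converges to an optimal arc from $x_0$, and Lemma 2 applies.

The constant sequence shows that $x_0$ is good, so $w$ is continuous at $x_0$. Hence the claim applies to every sequence $x_n\to x_0$. It follows that all points near $x_0$ are good with the same constants, since otherwise we could choose $x_n\to x_0$ which is not $(n,1/n)$-good.

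Taking $x'=x$ shows that $W=w$ near $x_0$. Then $W-M|x|^2$ has a supporting hyperplane from above at every point of a small ball, and so it is concave there. This proves 1).

The two cases exclude each other because semiconcave functions are locally Lipschitz.

Finally, minimize $w(x)+n|x-x_0|^2$ over a small closed ball about $x_0$. The minimizers tend to $x_0$ as $n\to\infty$, and 2) is impossible at an interior minimizer. This gives the density. □

**Corollary 1:** Assume ($A_1$)-($A_3$). If a solution is locally Hölder continuous in $O$ with an exponent greater than $1/2$, then it is locally semiconcave in $O$.

*Remark 2. This applies to the Hölder estimates of [11], [15] as soon as their exponent exceeds $1/2$. It also applies without jumps or target. If $f,K$ are bounded and Lipschitz in $x$, and $L$ is the constant of $f$, then $V$ has every Hölder exponent below $\min\{1,\lambda/L\}$ [2, Proposition III.2.1]. So under ($A_3$) it is locally semiconcave for $\lambda>L/2$, whereas the usual argument requires $\lambda>2L$.*

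## 4. Dimension of the singular set

Let $\Sigma$ be the set of points $x\in O$ such that $w(x)<\infty$ and $W$ is not semiconcave near $x$. If $W$ is finite, then $\Sigma$ is closed in $O$.

**Theorem 2:** Assume ($A_1$)-($A_4$). For every solution, and in particular for $V$, the set $\Sigma$ has $\sigma$-finite Hausdorff measure $\mathcal H^{d-1/2}$. Its Hausdorff and packing dimensions are at most $d-1/2$.

**(Proof)** Take $B,T,S$ as in ($D_2$), a closed ball $B'\subset B$ and a number $R_0$. For a unit vector $e$ define the truncated cone
$$Q(e,\delta)=\{v:\ |v|\le\delta,\ \ |v-te|\le\delta t\ \text{ for some }t\ge0\}.$$

**Lemma 3:** There are finitely many unit vectors $e^i$ and constants $M>0$, $0<\delta\le1/2$ such that every $x\in B'$ with $w(x)\le R_0$ has an index $i$ for which
$$w(x+v)\le w(x)+M|v|,\qquad v\in Q(e^i,\delta). \tag{4.1}$$

**(Proof of lemma)** If $w(x)=S(x)$, any direction will do, because $w\le S$ and $S$ is Lipschitz near $B'$. Otherwise an optimal arc of duration $T$ starts from $x$. It belongs to the compact set $\mathcal A$ of all arcs of duration $T$ starting in $B'\times[\inf_{B'}w,R_0]$.

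Fix any arc of $\mathcal A$. The vectors $X'(0)$ of its one-sided variations span $R^d$. Indeed, by (3.2) a nonzero vector $p(0)$ orthogonal to all of them would give $H\equiv0$ with $\nu=0$, against ($A_4$).

So we can choose a one-sided variation with $n=d$ and $DX(0)$ invertible, and a unit vector $e$ such that the components of $DX(0)^{-1}e$ are positive. They remain bounded away from zero on a neighbourhood of the arc. For arcs in this neighbourhood and $v\in Q(e,\delta)$, with $t$ as in the definition of the cone,
$$\varepsilon:=X^{-1}(y(0)+v)=t\,DX(0)^{-1}e+O(\delta t).$$
Hence all $\varepsilon_j\ge0$ if $\delta$ is small. If the arc is optimal and starts from $x$, Lemma 1(a) gives
$$w(x+v)\le Y(\varepsilon)\le w(x)+M|v|.$$
Finitely many of these neighbourhoods cover $\mathcal A$. □

For $c,\rho_0>0$, consider the points $x\in B'$ with $w(x)\le R_0$ such that for every $\rho\le\rho_0$ there is $x'\in B'$ with
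$$|x'-x|\le\rho,\qquad w(x')\le w(x)-c\sqrt\rho. \tag{4.2}$$
Let $E$ be a set of such points, of diameter at most $\delta/2$. By Theorem 1, countably many sets of this type cover $\Sigma$. So it is enough to cover $E$ by $O(\rho^{1/2-d})$ cubes of diameter $\rho$.

Fix $\rho\le\min\{\rho_0,\delta/2\}$ and choose a point $x'$ for every $x\in E$. Let $E_i$ be the set of $x\in E$ such that (4.1) holds *at $x'$* with the index $i$.

Take a grid of cubes of diameter $\rho$ with one axis parallel to $e^i$. The set $E_i$ meets $O(\rho^{1-d})$ columns in this direction. Suppose that $x_1,\dots,x_n\in E_i$ lie in one column and that
$$t_k:=(x_{k+1}-x_k)\cdot e^i\ge2\rho/\delta,\qquad 1\le k<n.$$
The vector $v_k=x_{k+1}-x_k'$ satisfies
$$|v_k-t_ke^i|\le2\rho\le\delta t_k,\qquad |v_k|\le\min\{\delta,2t_k\}.$$
Therefore (4.1) and (4.2) give
$$w(x_{k+1})\le w(x_k')+2Mt_k\le w(x_k)-c\sqrt\rho+2Mt_k .$$
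Since $\sum t_k\le\delta/2$, summing gives
$$(n-1)c\sqrt\rho\le R_0-\inf_{B'}w+M\delta .$$
Hence $E_i$ meets only $O(\rho^{-1/2})$ cubes of each column. Summing over the columns and over $i$ proves the theorem. □

**Corollary 2:** Assume ($A_1$)-($A_4$). Suppose also that $v\mapsto p\cdot f(x,v)+K(x,v)$ has a unique minimizer in $U$, locally Lipschitz in $(x,p)$. Then, for all $x\in O$ with $V(x)<\infty$ outside a set of Hausdorff dimension at most $d-1/2$, any two optimal executions from $x$ coincide until one of them jumps or leaves $O$.

**(Proof)** Outside such a set, $V=w$ near $x$ and $V$ is differentiable at $x$. An initial flow segment of an optimal execution is an optimal arc. So $V(X(\varepsilon))\le Y(\varepsilon)$ for its admissible variations, with equality at $\varepsilon=0$.

Take $\nu=1$ and $p(0)=DV(x)$. Then (3.2) gives $H\ge0$ on $[0,T]\times U$, and (3.1) gives $H(t,u(t))=0$ almost everywhere. Thus $u(t)$ is the minimizer at $(y(t),p(t))$, and $(y,p)$ solves a locally Lipschitz differential equation with initial value $(x,DV(x))$. □

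## 5. The nondegeneracy condition

In this section
$$f(x,u)=f_0(x)+G(x)u,\qquad U=\{|u|\le1\},\qquad f_0,G,K\in C^\infty,\qquad \operatorname{rank}G=m. \tag{5.1}$$
The second condition in (2.4) becomes $(I-uu^T)(G^Tp+\nu K_u)=0$. The closed set of *saturated rest points* is
$$Z=\{x\in O:\ f(x,u)=0\ \text{ for some }|u|=1\}.$$

Condition ($A_4$) holds if $f_0$ and the columns of $G$ span $R^d$ at every point. By the Kalman criterion it holds for controllable linear systems. It also holds for the fully actuated mechanical systems
$$\ddot\theta=b(\theta,\dot\theta)+G_0(\theta,\dot\theta)u,\qquad \theta\in R^m,\quad \det G_0\ne0. \tag{5.2}$$
Indeed, $G^Tp\equiv0$ means that the velocity component of $p$ vanishes, and then (2.3) shows that the position component vanishes too.

Assume ($A_4$) and let $p$ be an abnormal multiplier. Then $G^Tp\ne0$ on some interval. There (2.4) forces $u=\pm G^Tp/|G^Tp|$ and $p\cdot f_0=\mp|G^Tp|$, so the sign is constant by continuity. After replacing $p$ by $-p$ if necessary, the arc is ordinary on this interval, with control
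$$u=\hat u(y,p):=-\frac{G(y)^Tp}{|G(y)^Tp|}. \tag{5.3}$$

*Remark 3. Let $m=d$, $\lambda=0$ and $K=K(x)>0$, as in minimum time navigation in a wind of any strength. Then ($A_3$) always holds. Indeed, a normal multiplier $q$ would be parallel to $p$, so that $q\cdot f=0$ and $H=K\neq0$.*

**Theorem 3:** Assume (5.1), ($A_4$) and $m\ge2$. Fix a smooth function $\chi>0$ on $O$. Let $\mathcal P$ be the space of polynomials on $R^d$ of degree at most $n$, where $n\ge3d+2$. Then for almost every $\psi\in\mathcal P$ the running cost $K+\chi\psi$ satisfies ($A_3$) in $O\setminus Z$, for all $\lambda\ge0$. The exceptional set has Hausdorff codimension at least $n-3d-1$ in $\mathcal P$.

**(Proof)** We use a jet argument in the spirit of [10]. Suppose that an arc in $O\setminus Z$ has an abnormal multiplier $p$ and a normal multiplier $q$. On an interval where (5.3) holds, $(y,p,q)$ is an integral curve of the smooth vector field $\mathcal X$ given by
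$$\dot x=f,\qquad \dot p=\lambda p-f_x^Tp,\qquad \dot q=\lambda q-f_x^Tq-K_x-\nabla(\chi\psi),$$
where $f,f_x,K_x$ are evaluated at $(x,\hat u(x,p))$. Along this curve the functions
$$\Phi_k=e_k\cdot(I-\hat u\hat u^T)\big(G^Tq+K_u(x,\hat u)\big)$$
vanish, and so do all their Lie derivatives $\mathcal X^j\Phi_k$.

Put $v_k=G(I-\hat u\hat u^T)e_k$. Since $m\ge2$ and $G$ is injective, at each point some $v_k$ is nonzero. Also $f(x,\hat u)\ne0$, because $x\notin Z$. By induction on $j\ge1$,
$$\mathcal X^j\Phi_k=-\chi(x)\,D^j\psi(x)[f,\dots,f,v_k]+\Psi_{jk}, \tag{5.4}$$
where $\Psi_{jk}$ is a smooth function of $x,p,q,\lambda$ and of the derivatives of $\psi$ at $x$ of order less than $j$.

On the open set where $x\notin Z$, $G^Tp\ne0$ and $v_k\ne0$, consider the map
$$(x,p,q,\lambda,\psi)\mapsto(\mathcal X^j\Phi_k)_{1\le j\le n}.$$
At a given point choose a linear form $\ell$ with $\ell(f)\ne0$ and $\ell(v_k)\ne0$, and vary $\psi$ in the directions $\ell(\cdot-x)^j$, $1\le j\le n$. By (5.4) the resulting derivatives form a triangular matrix with nonzero diagonal.

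So the map is a submersion, and its zero set is a manifold of dimension $\dim\mathcal P+3d+1-n$. Every exceptional $\psi$ lies in the projection to $\mathcal P$ of one of these $m$ manifolds. □

For (5.2) the set $Z$ lies in $\{\dot\theta=0\}$, which has dimension $m$. Applying Theorem 2 in $O\setminus Z$, we get the following.

**Corollary 3:** Let the flow in $O$ be (5.2), with smooth data, $|u|\le1$ and $m\ge2$. For almost every $\psi\in\mathcal P$, every solution for the running cost $K+\chi\psi$ has $\dim_H\Sigma\le2m-1/2$. When this cost is nonnegative, the bound holds for the value function simultaneously for all discount rates, closed jump and target sets, transition maps, terminal costs and jump costs satisfying ($A_2$).

Next we show that ($A_3$) is necessary.

**Theorem 4:** Assume (5.1) and ($A_4$), and suppose that ($A_3$) fails in $O\setminus Z$. Then there is a bounded solution on some ball for which neither case of Theorem 1 holds at the centre.

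**(Proof)** Take an arc with an abnormal multiplier $p$ and a normal multiplier $q$, restricted so that (5.3) holds. Put $x_0=y(0)$. Every $q_s=q+sp$ is a normal multiplier.

For large $s$, the function $v\mapsto s^{-1}(q_s\cdot f(y,v)+K(y,v))$ is $C^2$-close to the affine function $p\cdot f(y,v)$. So it has a unique minimizer in $U$. This minimizer is nondegenerate, and it is the only critical point on the sphere near $\hat u$. By (2.4) it equals $\hat u$.

Hence the maximum in (2.2) is smooth near $(x_0,q_s(0))$, and $(y,r,q_s)$ is a characteristic strip of (2.2) with $\dot y(0)\ne0$. We apply the method of characteristics [12, Section 3.2] for two large values of $s$. It gives smooth solutions $W_1,W_2$ near $x_0$ with
$$W_i(y(t))=r(t)\ \text{ for small }t,\qquad DW_1(x_0)\ne DW_2(x_0).$$

Let $B$ be a small ball about $x_0$ and put $\varphi=\max\{W_1,W_2\}$. Define
$$W(x)=\inf\Big\{\int_0^\tau e^{-\lambda t}K\,dt+e^{-\lambda\tau}\varphi(y_x(\tau))\Big\},$$
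over the controls with a finite exit time $\tau$ from $B$. This function satisfies ($D_1$) and ($D_2$). It is bounded above, because the constant control $\hat u(x_0,p(0))$ leaves $B$ in bounded time.

Integrating (2.2) for $W_i$ along trajectories gives $W\ge\varphi$, and the given arc shows that $W(x_0)=\varphi(x_0)$. The Lipschitz lower bound $\varphi$ excludes case 2). Its convex corner at $x_0$ excludes case 1). □

*Remark 4. The restriction $m\ge2$ in Theorem 3 is essential. For $m=1$ the control (5.3) is constant, and every solution of (2.3) with $\nu=1$ and $H(0,\hat u)=0$ is a multiplier. So ($A_3$) fails as soon as such an arc exists in $O\setminus Z$.*

## 6. Sharpness

In this section we show that the exponents cannot be improved even for smooth data with transversal, separated jumps.

**Theorem 5:** Let $d\ge3$ and $0<\alpha<1/2$. There is a hybrid problem in $R^d$ with smooth, bounded and Lipschitz data which has the following properties.

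1) $A$ is a half-space, every control crosses $\partial A$ with unit normal speed, $\operatorname{dist}(A,D)=1$, and $C=\Gamma=\emptyset$.

2) ($A_1$)-($A_4$) hold in $O=R^d\setminus A$.

3) $V$ is locally Hölder continuous in $O$ with exponent $\alpha$, and $\dim_H\Sigma>d-1+\alpha$.

**(Proof)** Put $m=d-1$ and $x=(s,\xi,\zeta)\in R\times R\times R^{m-1}$. With $|u|\le1$, let
$$\dot s=1,\qquad \dot\xi=1+u_1,\qquad \dot\zeta=(u_2,\dots,u_m),\qquad K=m+\sum_{j=1}^mu_j\sin js. \tag{6.1}$$

Condition ($A_4$) holds because the velocities span $R^d$. An abnormal multiplier has the form $e^{\lambda t}p(0)$, so by (5.3) the control is a constant unit vector $u$. A normal multiplier $q$ would satisfy $G^Tq=e^{\lambda t}G^Tq(0)$. For a nonzero $v\perp u$, (2.4) would then give
$$e^{\lambda t}\,v\cdot G^Tq(0)+\sum_jv_j\sin j(s(0)+t)=0$$
on an interval, which is impossible. So ($A_3$) holds.

Choose an integer $N\ge2$ so large that $\ln N/\ln P>\alpha$, where
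$$\beta=e^{-\lambda}=\frac1{32N},\qquad P=\frac2{\beta^2}.$$
Let $\gamma$ be a smooth function of period $1/N$ such that $|\gamma'|\le P$ and
$$\gamma(\xi)=P\xi\ \text{ on }[0,2/P],\qquad 2\le\gamma\le3\ \text{ on }[2/P,1/(2N)].$$
We take $A=\{s\ge1\}$, $g(s,\xi,\zeta)=(0,\gamma(\xi),0)$ and $D=g(A)$. The jump cost $C_a(\xi)\ge1$ is smooth, bounded and Lipschitz, and equals $M(1+\xi)$ on $[0,6]$. The large constant $M$ is chosen below.

The value function does not depend on $\zeta$. The function $V(1,\cdot)$ is the bounded fixed point of the $\beta$-contraction
$$\phi\mapsto C_a+\inf_u\Big\{\int_0^1e^{-\lambda t}K\,dt+\beta\,\phi\Big(\gamma(\cdot)+\int_0^1(1+u_1)\,dt\Big)\Big\}.$$
The Hölder seminorm of the image is at most $[C_a]_\alpha+\beta P^\alpha[\phi]_\alpha$, and $\beta P^\alpha<\beta N<1$. So $V(1,\cdot)\in C^\alpha$. In $O$, $V$ is the value of a finite horizon problem with this terminal cost, and therefore it is locally $C^\alpha$.

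Let $E\subset[0,1]$ be the Cantor set generated by the maps $\xi\mapsto j/N+\xi/P$, $0\le j<N$. Then $\gamma(E)=E$ and $\dim_HE=\ln N/\ln P$. We show that the constant control $\bar u=(-1,0,\dots,0)$ is optimal for $0\le s\le1$, $\xi\in E$.

Denote its cost by $\bar V$, and its running cost over one period by $\kappa$. Since $C_a\le2M$ on $E$,
$$\bar V(0,\xi)\le\frac{\kappa+2M\beta}{1-\beta}\le2\kappa+\frac M{8N},\qquad \xi\in E. \tag{6.2}$$
Define
$$\Delta=\sup\big\{\bar V(1,\xi)+\sqrt{2mPa}-V(1,\xi+a):\ \xi\in E,\ 0\le a\le5\big\}\in[0,\infty).$$

Start from $(s,\xi+a_1)$, where $0\le s\le1$, $\xi\in E$ and $0\le a_1\le3$. Suppose that a control raises the second coordinate by $a_2\in[0,2]$ before the jump. Since $|u-\bar u|^2\le2(1+u_1)$, it saves at most $\sqrt{2ma_2}$ in running cost compared with $\bar u$. On the other hand,
$$\beta^{1-s}\sqrt{2mP(a_1+a_2)}\ge2\sqrt{m(a_1+a_2)}\ge\sqrt{2ma_1}+\sqrt{2ma_2}.$$
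Hence
$$V(s,\xi+a_1)\ge\bar V(s,\xi)+\sqrt{2ma_1}-\beta^{1-s}\Delta. \tag{6.3}$$

For $\xi\in E$ and $0\le a\le5$, we now estimate
$$I:=V(1,\xi+a)-\bar V(1,\xi)=Ma+V(0,\gamma(\xi+a))-\bar V(0,\gamma(\xi))$$
in three cases. Note that $\xi\in[j/N,\,j/N+1/P]$ for some $j$.

Case 1: $a\le1/P$. Then $\gamma(\xi+a)=\gamma(\xi)+Pa$, and (6.3) gives $I\ge\sqrt{2mPa}-\beta\Delta$.

Case 2: $1/P<a\le1/(4N)$. Then $0\le\gamma(\xi+a)-\gamma(\xi)\le3$, and (6.3) gives $I\ge M/P-\beta\Delta$.

Case 3: $a>1/(4N)$. Then $V\ge0$ and (6.2) give $I\ge M/(8N)-2\kappa$.

Choose $M$ so that $M/P$ and $M/(8N)-2\kappa$ both exceed $\sqrt{10mP}$. In all cases $I\ge\sqrt{2mPa}-\beta\Delta$. Thus $\Delta\le\beta\Delta$, and $\Delta=0$. Now (6.3) with $a_1=0$ shows that $\bar u$ is optimal.

Since $V$ is continuous, the corresponding arcs are optimal in the sense of section 3. They have the abnormal multiplier $p=e^{\lambda t}(0,1,0)$. By Theorem 1,
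$$\Sigma\supset(0,1)\times E\times R^{d-2},$$
and so $\dim_H\Sigma\ge d-1+\ln N/\ln P>d-1+\alpha$. □

*Remark 5. Without ($A_3$) a solution need not be continuous on any open set. For the flow in (6.1) with $K=0$, the function $e^{\lambda s}\phi(\xi)$ is a solution for every bounded nondecreasing $\phi$, and $\phi$ may have a dense set of jumps.*
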